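\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A No Free Lunch Theorem for Every Norm:\\ Bernstein Numbers Govern Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

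\begin{document}
\maketitle

\begin{abstract}
Talagrand's transportation inequality implies that an imperfect classifier can be fooled by Euclidean perturbations comparable to the noise level $\sigma$ of the data. We determine what happens for an \emph{arbitrary} threat norm when the classes are strongly log-concave. Individual linear features can be robust. Once a dimension-free number of them is exposed to the attacker, the worst-case critical radius has order $\sigma b_m\sqrt{\log(1/\err)}$, where $b_m$ is the $m$-th Bernstein number of the norm. At a fixed error rate, $\exp(O(m\log^2m))$ features suffice for the upper bound, and a matching lower bound holds for every norm against $cm$ features. Hence a family of threat models leaves room for robustness that is not carried by boundedly many features if and only if its Bernstein numbers do not tend to zero. The underlying result is that the optimal map in Talagrand's inequality, with its top principal components removed, is small in all norms at once. The theorem fails for Lipschitz images of Gaussians, so it does not follow from a transportation or log-Sobolev inequality alone.
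\end{abstract}

\section{Introduction}
An impossibility theorem for adversarial robustness has three ingredients:
\begin{itemize}
\item a class of data distributions, with a noise level $\sigma$;
\item a classifier, of which one knows only that its error rate is positive;
\item a threat model, usually a norm in which the perturbation must be small.
\end{itemize}
The Strong ``No Free Lunch'' Theorem of Dohmatob \cite{Doh} treats the Euclidean and geodesic threat models. If a class satisfies Talagrand's inequality $\mathrm T_2(\sigma^2)$, robust accuracy collapses beyond the radius $\sigma\sqrt{2\log(1/\err)}$. That paper closes by asking whether other threat models could escape this conclusion, and by conjecturing that a modulus of concentration characterizes robust accuracy. We address both questions for all norms on $\R^p$.

\subsection{Three toy classifiers}
\label{sec:toy}
Let one class be distributed as $\mathcal N(0,I_p)$, and consider $\ell_q$ attacks with $2\le q<\infty$.
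\begin{itemize}
\item \emph{One feature.} The classifier errs when $x^1\ge1$. It resists perturbations of constant size, whatever $q$ and $p$ are.
\item \emph{Energy.} The classifier errs when $\|x\|_2\le\sqrt p$. It is fooled by a constant multiple of $-x/\sqrt p$, whose $\ell_q$ norm has order $p^{1/q-1/2}$.
\item \emph{Maximum.} The classifier errs when $\max_jx^j$ is below its median. It resists perturbations of order $1/\sqrt{\log p}$.
\end{itemize}
Corollary 1 of \cite{Doh} asserts the rate $p^{1/q-1/2}$ for every classifier. The first and third examples show that this cannot hold for $q>2$; the comparison of norms in its proof gives the opposite inclusion of balls. The Euclidean theorem is unaffected.

\paragraph{Where the robustness comes from.}
The first classifier has a robust feature in the sense of \cite{Tsi,Ily}. The second has none, and stays robust as $p\to\infty$ only for $q=2$, where the threat norm dominates the Euclidean norm on a large subspace. The third uses neither mechanism, and its robustness fades, although very slowly. We prove that this is the general picture. For any norm and any classifier, robustness that does not fade comes from a few linear features or from such a subspace.

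\subsection{Highlight of the main contributions}
Write $|\cdot|$ for the Euclidean norm. The \emph{Bernstein numbers} of a norm $\|\cdot\|$ on $\R^p$ are
\begin{equation}\label{eq:bern}
b_m:=\max_{\dim E=m}\ \min_{x\in E,\ |x|=1}\|x\|\qquad(b_m:=0\text{ for }m>p).
\end{equation}
They decrease in $m$. For $\ell_q$ with $q\ge2$ they equal $m^{1/q-1/2}$ when $m\le p$. Let the class be strongly log-concave with noise level $\sigma$, and let the error rate be at least $e^{-H}$. The Euclidean theorem gives an attack of size $O(\sigma b_1\sqrt H)$. We prove the following.
\begin{itemize}
\item For every $m$, the size drops to $O(\sigma b_m\sqrt H)$ modulo a fixed subspace of dimension at most $\exp(CmH\log^2(2mH))$. The Euclidean size of the attack stays $O(\sigma\sqrt H)$. Neither bound depends on $p$ (Theorems \ref{thm:transport} and \ref{thm:nfl}).
\item For every norm, a radius of order $\sigma b_m\sqrt H$ is necessary against subspaces of dimension $cm$. The exponent $mH$ in the dimension is also necessary (Theorem \ref{thm:sharp}). This characterizes, up to a universal constant, the dimension-free critical radius of every family of norms (Corollary \ref{cor:char}).
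\item The conclusion is false for data produced by a Lipschitz generator with Gaussian input, although such data satisfy the same $\mathrm T_2$ inequality (Theorem \ref{thm:gan}).
\end{itemize}

\subsection{Notation and terminology}
A classifier is a Borel map $h$ from $\R^p$ to a finite set of labels. For a label $k$, the class-conditional law is $P_{X|k}$, the error set is $B=\{x:h(x)\ne k\}$, and $\err(h|k)=P_{X|k}(B)$. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $m\ge1$ is an integer and $H\ge1$ is real. We write $P_F$ for the orthogonal projection onto a subspace $F$, and $\gamma$ for a standard Gaussian measure. The operator, Hilbert--Schmidt and nuclear norms of a matrix are $\|A\|_\op$, $\|A\|_\HS$ and $\|A\|_*$.

\paragraph{Threat models with exposed features.}
For a subspace $F$ and $R,\epsilon\ge0$, let
\[
\Delta(F,R,\epsilon):=\{f+v:\ f\in F,\ |f|\le R,\ |v|\le R,\ \|v\|\le\epsilon\}.
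\]
The attacker may move the features in $F$ by $R$, which will be at the noise level, and must otherwise respect the tolerance $\epsilon$. The subspace $F$ is the same for all inputs. The corresponding robust accuracy is
\[
\acc_{F,R,\epsilon}(h|k):=P_{X|k}\big(h(X+z)=k\ \text{ for all }z\in\Delta(F,R,\epsilon)\big).
\]

\subsection{Organization of the manuscript}
Section \ref{sec:thms} states the theorems, explains the argument and gives consequences. Section \ref{sec:related} discusses related works and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}, and the lower bounds are in Appendix \ref{sec:lower}.

\section{The theorems}
\label{sec:thms}
\subsection{Terminology and background}
\begin{definition}
A probability measure on $\R^p$ is \emph{$\sigma$-log-concave} if it has a density $e^{-V}$ on an affine subspace, with $V(x)-|x|^2/(2\sigma^2)$ convex. The value $V=+\infty$ is allowed.
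\end{definition}
This is the flat Bakry--\'Emery condition, the first example in \cite{Doh}. It covers all Gaussians with covariance at most $\sigma^2I$, and their restrictions to convex sets.

Let $\mu$ be $\sigma$-log-concave and $\kl(\nu\|\mu)\le H$. The optimal coupling for the quadratic cost is unique and has the form $(X,X+w(X))$ with $X\sim\mu$ \cite{Vil}. We call $w$ the \emph{Brenier displacement}. Talagrand's inequality \cite{Tal,OV} states that
\begin{equation}\label{eq:t2}
\E|w(X)|^2\le2\sigma^2H.
\end{equation}
We need two facts about Bernstein numbers. The first is a form of Dvoretzky's theorem. The second is a standard maximal-volume argument from the theory of widths.

\begin{lemma}\label{lem:gordon}
For every matrix $A$ and a standard Gaussian vector $Z$,
\[
\E\|AZ\|\le b_m\|A\|_\HS+2\sqrt m\,b_1\|A\|_\op.
\]
\end{lemma}

\begin{lemma}\label{lem:F0}
Let $L(F):=\max\{\|x\|:x\in F^\perp,\ |x|\le1\}$. There is a subspace $F_0$ with $\dim F_0\le2m$ and $L(F_0)\le2\sqrt m\,b_m$.
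\end{lemma}

\subsection{Talagrand's inequality in every norm}
Put $D(m,H):=\lceil\exp(C_0mH\log^2(2mH))\rceil$, for a sufficiently large universal constant $C_0$.

\begin{theorem}[Transport in every norm]\label{thm:transport}
Let $\mu$ be $\sigma$-log-concave, let $\kl(\nu\|\mu)\le H$, and let $w$ be the Brenier displacement. Let $F_1$ be spanned by the top $\min(p,D(m,H))$ eigenvectors of $\E\,w(X)w(X)^T$. Then for every norm and every subspace $F\supseteq F_1$,
\[
\E\|P_{F^\perp}w(X)\|\le C\sigma\sqrt H\Big(b_m+\frac{L(F)}{\sqrt m}\Big).
\]
In particular, $\E\|P_{F^\perp}w(X)\|\le C\sigma b_m\sqrt H$ whenever $F\supseteq F_0+F_1$.
\end{theorem}
\begin{proof}See Appendices \ref{sec:sketch}--\ref{sec:end}.\end{proof}

Neither $w$ nor $F_1$ depends on the norm. One transport map therefore serves all threat models.

\subsection{The ``No Free Lunch'' Theorem and its converse}
\begin{theorem}[No Free Lunch in every norm]\label{thm:nfl}
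There is a universal constant $C_1$ with the following property. Suppose that $P_{X|k}$ is $\sigma$-log-concave and $\err(h|k)\ge e^{-H}$. For every norm and every $m$, there is a subspace $F$ with $\dim F\le\exp(CmH\log^2(2mH))$ such that
\[
\acc_{F,R,\epsilon}(h|k)\le e^{-H}\qquad\text{for}\quad R=C_1\sigma\sqrt H,\quad\epsilon=C_1\sigma b_m\sqrt H.
\]
\end{theorem}
\begin{proof}We run Marton's argument \cite{Mar} with Theorem \ref{thm:transport} in place of \eqref{eq:t2}, enlarging $F$ about $H$ times. See Appendix \ref{sec:end}.\end{proof}

\begin{theorem}[Converse]\label{thm:sharp}
Let $H\ge64$, $a\ge1$ and $R=a\sigma\sqrt H$. In each case below there are a $\sigma$-log-concave Gaussian class and a classifier with $\err(h|k)\ge1/2$ such that $\acc_{F,R,\epsilon}(h|k)>e^{-H}$ for all the indicated $F$.

\textbf{(A) The radius.} The norm is arbitrary, $m\le p$, $\epsilon=\sigma b_m\sqrt H/80$, and $\dim F\le m/(128a)^2$.

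\textbf{(B) The number of features.} The norm is $\ell_\infty$ in a suitable dimension, $m\ge m_a$, $\epsilon=a\sigma b_m\sqrt H$, and $\dim F\le e^{c_amH}$. Here $m_a$ and $c_a>0$ depend only on $a$.
\end{theorem}
\begin{proof}See Appendix \ref{sec:lower}.\end{proof}

Now let a norm be given on each $\R^p$, and set $b_\infty:=\lim_{m\to\infty}\sup_pb_m$. Fix $\sigma$, $H\ge64$ and $R=C_1\sigma\sqrt H$. Call $\epsilon$ \emph{sufficient} if there is $D<\infty$ such that, in every dimension, every $\sigma$-log-concave class and every classifier with $\err(h|k)\ge e^{-H}$ admit a subspace $F$ with $\dim F\le D$ and $\acc_{F,R,\epsilon}(h|k)\le e^{-H}$. Theorems \ref{thm:nfl} and \ref{thm:sharp}(A) immediately give the following.

\begin{corollary}[Characterization]\label{cor:char}
The infimum $\epsilon_*$ of the sufficient tolerances satisfies
\[
\tfrac1{80}\,\sigma b_\infty\sqrt H\le\epsilon_*\le C_1\sigma b_\infty\sqrt H.
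\]
In particular, $\epsilon_*=0$ if and only if $b_\infty=0$.
\end{corollary}

In operator theory, the condition $b_\infty=0$ is called superstrict singularity \cite{Pli}. Our last theorem shows that log-concavity cannot be replaced by concentration.

\begin{theorem}[Failure for generative models]\label{thm:gan}
For all $m\ge2$ and $D\ge1$ there are a norm with $b_1\le1$ and $b_m\le C\sqrt{(\log m)/m}$, a class that is a $1$-Lipschitz image of a standard Gaussian, and a classifier with $\err(h|k)\ge1/2$, such that
\[
\acc_{F,R,1/4}(h|k)\ge1/10\qquad\text{for all $R$ and all $F$ with }\dim F\le D.
\]
\end{theorem}
\begin{proof}See Appendix \ref{sec:lower}.\end{proof}

\subsection{Making sense of the theorems}
The mass-transport proof of \eqref{eq:t2} discards a term that controls the Jacobian of $w$. That term splits $Dw$ into a part with bounded Hilbert--Schmidt norm and a part with bounded nuclear norm. If $Dw$ had only small singular values, $w$ would look locally like a Gaussian vector of high rank, and Lemma \ref{lem:gordon} would bound its norm by $b_m\sqrt H$.

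The difficulty is the part of low rank. Its range varies from point to point, and may visit every direction of $\R^p$. We show that it can nevertheless be described by a dimension-free amount of \emph{information}. Locally this holds because the rank is low, and subadditivity of entropy makes the description global. Hypercontractivity then shows that so little information can predict $w$ only along its top principal components. This last step is the source of the exponential in $D(m,H)$.

\subsection{Some consequences of the theorems}
\subsubsection{$\ell_q$ norms and filter banks}
An extreme point of $E\cap[-1,1]^p$ has at least $\dim E$ coordinates of modulus one. Together with $\|x\|_q\le\|x\|_\infty^{1-2/q}|x|^{2/q}$, this gives $b_m\le m^{1/q-1/2}$ for $q\ge2$, and coordinate subspaces give equality. So the formula of \cite[Corollary 1]{Doh} becomes correct, up to a constant, with $m$ in place of $p$ and with $F$ exposed. The same argument gives $b_m\le\|\Psi\|_\op m^{1/q-1/2}$ for the norm $\|\Psi x\|_q$, where $\Psi$ is any injective linear filter bank, however redundant.

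\subsubsection{Linearized deformations}
For an image $v$ with zero mean on a $2^n\times2^n$ grid, let $\|v\|$ be the least $\|u\|_\infty$ over edge flows $u$ with divergence $v$. This is the first-order cost of moving brightness between pixels, and its dual norm is the total variation. Haar coefficients of a function of bounded variation lie in weak $\ell_1$ \cite{CDPX}. By H\"older's inequality, $\|v\|\le Cq\|\Psi v\|_q$, with $\Psi$ the orthonormal Haar transform. Taking $q=2+\log m$ gives $b_m\le C\log(2m)/\sqrt m$. Hence $\epsilon_*=0$.

\subsubsection{Threat models that escape}
The spectral norm of matrices agrees with $|\cdot|$ on matrices with one nonzero row, so $b_\infty=1$. The same holds for the largest Euclidean norm over patches whose size grows with $p$. In both cases $\epsilon_*$ has order $\sigma\sqrt H$.

\subsubsection{Robust features belong to the task}
The example in \cite{Tsi} has one robust feature and many fragile ones. Every task with overlapping strongly log-concave classes has a similar structure.

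\begin{corollary}\label{cor:task}
Consider two equally likely $\sigma$-log-concave classes with Bayes error at least $e^{-H}$. For every norm and every $m$ there is a subspace $F$, with $\dim F\le2m+2D(m,H)$, such that the following holds for all $\eta\in(0,1)$. \emph{Every} classifier has average robust accuracy at most $(1+\eta)/2$ against $\Delta(F,\,C\sigma\sqrt H/\eta,\,C\sigma b_m\sqrt H/\eta)$.
\end{corollary}

\subsubsection{An influence theorem for every norm}
\begin{corollary}\label{cor:kkl}
If $f$ is smooth and $1$-Lipschitz for $\|\cdot\|$, then for every $m$,
\[
\sqrt{\Var_\gamma f}\le Cb_m+e^{Cm\log^2(2m)}\max_{|\theta|=1}\|\partial_\theta f\|_{L^2(\gamma)}.
\]
\end{corollary}
Thus a function whose fluctuations exceed $2Cb_m$ has an influential direction. Both corollaries are proved in Appendix \ref{sec:end}.

\section{Related works}
\label{sec:related}
\paragraph{Impossibility from concentration.}
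The results of \cite{Gil,Faw,MDM,Doh} use concentration in the metric of the attack. Transferring Euclidean concentration to another norm by inclusion of balls gives the factor $b_1$. Without exposed features this factor cannot be improved, as half-spaces show; see \cite{PZE} for $\ell_q$. The distinction between robust and fragile features comes from \cite{Tsi,Ily}, where it is analyzed in specific Gaussian models.

\paragraph{Influences and juntas.}
The theorems of Kahn, Kalai and Linial \cite{KKL} and Friedgut \cite{Fri} single out a few important coordinates of a Boolean function. Continuous versions appear in \cite{KMS,CEL}, and versions for Markov random fields in \cite{KLMM}. Closest to our question is Austin's theorem \cite{Aus} that $\ell_\infty$-Lipschitz functions on connected, locally connected product spaces are close to juntas. These arguments use a distinguished family of directions, which a general norm does not provide. For $\ell_\infty$ and Gaussian measure, the bounds in \cite{KMS,CEL} are better than Corollary \ref{cor:kkl} by a logarithm of $m$.

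\paragraph{General norms in Gaussian space.}
De, Nadimpalli, O'Donnell and Servedio \cite{DNOS} and N`adimpalli \cite{Nad} approximate any norm by one that depends on boundedly many directions. Their error is a small fraction of $\E\|Z\|$. Our scale $b_m$ is at most $C\,\E\|Z\|/\sqrt m$ and can be far smaller: for $\ell_q$ with $2<q<\infty$, $\E\|Z\|$ grows like $p^{1/q}$ while $b_m$ does not depend on $p$.

\paragraph{Borrowed tools.}
The Jacobian term in Talagrand's inequality comes from Cordero-Erausquin's proof \cite{CE02}, and is used quantitatively in \cite{CE17}. Removing low-rank fluctuations by conditioning on a little information is the idea behind pinning lemmas \cite{Mon,RT} and Eldan's low-complexity decomposition \cite{Eld}. The observation channel in Appendix \ref{sec:sketch} is built from random Fourier features \cite{RR}.

\section{Concluding remarks}
\label{sec:concl}
For strongly log-concave classes, the worst-case radius beyond boundedly many features is determined, up to constants, by the noise level, the error rate and the Bernstein numbers of the threat norm. This supports the conjecture of \cite{Doh} within that class. Theorem \ref{thm:gan} shows that the $\mathrm T_2$ constant does not determine this radius in general.

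\paragraph{Future directions.}
\begin{itemize}
\item Theorems \ref{thm:nfl} and \ref{thm:sharp}(B) differ by a factor $\log^2(2mH)$ in the exponent. We do not know whether it is needed.
\item The results are structural. The constants are not optimized, and we give no efficient procedure for finding $F$ or the attack.
\item It would be interesting to find the invariant that replaces $b_m$ for generative models.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{Aus} T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315.
\bibitem{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.
\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.}, 1999.
\bibitem{CE02} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 2002.
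\bibitem{CE17} D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad. J. Math.}, 2017.
\bibitem{CEF} D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 2019.
\bibitem{CEL} D. Cordero-Erausquin, M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. arXiv:1105.4533.
\bibitem{DNOS} A. De, S. Nadimpalli, R. O'Donnell, R. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.
\bibitem{Doh} E. Dohmatob. Generalized No Free Lunch Theorem for adversarial robustness (also titled \emph{Limitations of adversarial robustness: Strong No Free Lunch Theorem}). ICML, 2019. arXiv:1810.04065.
\bibitem{Eld} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
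\bibitem{Faw} A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.
\bibitem{Fri} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 1998.
\bibitem{Gil} J. Gilmer et al. Adversarial spheres. Preprint, 2018.
\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{Ily} A. Ilyas et al. Adversarial examples are not bugs, they are features. NeurIPS, 2019.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KKL} J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.
\bibitem{KMS} N. Keller, E. Mossel, A. Sen. Geometric influences. \emph{Ann. Probab.}, 2012.
\bibitem{KLMM} F. Koehler, N. Lifshitz, D. Minzer, E. Mossel. Influences in mixing measures. arXiv:2307.07625.
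\bibitem{MDM} S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. arXiv:1809.03063.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{Nad} S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763.
\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{Pli} A. Plichko. Superstrictly singular and superstrictly cosingular operators. In \emph{Functional Analysis and its Applications}, North-Holland, 2004.
\bibitem{PZE} J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. arXiv:2103.12913.
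\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
\bibitem{RR} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{Tsi} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}
Let $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. We use the following standard facts, with $L^q$ norms taken under $\gamma$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{Jan}. If $1<r\le q$ and $\rho^2\le(r-1)/(q-1)$, then $\|T_\rho g\|_q\le\|g\|_r$. A real polynomial $g$ of degree at most $d$ satisfies $\|g\|_q\le(q-1)^{d/2}\|g\|_2$ for $q\ge2$.
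\item \emph{Maurey--Pisier} \cite{Pis}. A vector-valued $C^1$ function satisfies $\E|g(Z)-\E g(Z)|\le\frac\pi2\E\|Dg(Z)\|_\HS$.
\item If $\varphi$ is a probability density, $\varphi\le e^\kappa$ and $\kappa\ge1$, then
\begin{equation}\label{eq:density}
\|\varphi\|_{1+1/\kappa}\le e.
\end{equation}
\end{itemize}
The dual ball is $\U=\{u:\ip ux\le\|x\|\text{ for all }x\}$. It is convex, and has Euclidean radius $b_1$.

\subsection{Bernstein numbers}
\begin{proof}[Proof of Lemma \ref{lem:gordon}]
Let $\Gamma$ be a standard Gaussian matrix with $m$ columns. The Chevet--Gordon inequalities \cite{Gor} state that, for a compact set $\mathcal V$ of Euclidean radius $r$, the expected minimum and the expected maximum over $|\theta|=1$ of $\max_{v\in\mathcal V}\ip v{\Gamma\theta}$ are within $r\sqrt m$ of $\E\max_{v\in\mathcal V}\ip vZ$. Hence
\[
\E\min_{|\theta|=1}\|A\Gamma\theta\|\ge\E\|AZ\|-\sqrt m\,b_1\|A\|_\op,
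\qquad
\E\|A\Gamma\|_\op\le\|A\|_\HS+\sqrt m\|A\|_\op.
\]
Either $A\Gamma$ has a kernel or its range has dimension $m$. In both cases \eqref{eq:bern} gives $\min_\theta\|A\Gamma\theta\|\le b_m\|A\Gamma\|_\op$. Combine the three inequalities and use $b_m\le b_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F0}]
We may assume $p>2m$. Choose $u_1,\dots,u_{2m}\in\U$ spanning a parallelepiped of maximal volume. Let $d$ be the smallest distance from one of the $u_i$ to the span of the others, and let $F_0$ be that span. By maximality, every point of $\U$ is within Euclidean distance $d$ of $F_0$. Thus $L(F_0)\le d$.

On the span of all the $u_i$, consider $Qx=(\ip{u_i}x)_{i\le2m}$. The columns of $Q^{-1}$ form the dual basis, so they have length at most $1/d$ and $\|Q^{-1}\|_\HS^2\le2m/d^2$. At least $m$ singular values of $Q$ are therefore at least $d/\sqrt2$. On the corresponding subspace,
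\[
\|x\|\ge\|Qx\|_\infty\ge\frac{|Qx|}{\sqrt{2m}}\ge\frac{d\,|x|}{2\sqrt m}.
\]
So $d\le2\sqrt m\,b_m$.
\end{proof}

\subsection{Sketches}
\label{sec:sketch}
Let $(\beta_t)$ be a Brownian motion in $\R^n$, with filtration $(\F_t)$. Write $I$ for mutual information and $\mmse(X|\G)=\E|X-\E[X|\G]|^2$.

A \emph{reading} of $x\in\R^p$ at scale $K$ is a fresh sample $(g,\theta)$ from the density
\[
q_x(g,\theta)=1+\tfrac12\cos\big(\ip gx/K+\theta\big)
\]
with respect to $\pi_0=\gamma\otimes\mathrm{Unif}[0,2\pi]$. A \emph{sketch after time $t$} is a sequence of $N$ readings, in which each vector read is a function of $(\beta_u)_{u\ge t}$ and the earlier readings. We call $N$ its \emph{size}. Such a sketch $S$ has two properties:
\begin{itemize}
\item[(S1)] Given the path $\beta$, the density of $S$ with respect to $\pi_0^{\otimes N}$ lies in $[2^{-N},2^N]$.
\item[(S2)] Given $\beta_t$, the sketch $S$ is independent of $\F_t$.
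\end{itemize}

\begin{lemma}\label{lem:reading}
Let $|X|\le K$, and let $S'$ consist of $N'$ readings of $X$ at scale $K$, independent of $\G$ given $X$. Let $\widehat X$ be a function of $X$ and $\G$ that takes at most $e^\ell$ values given $\G$. Then
\[
\frac{N'}{72K^2}\mmse(X|\G,S')\le I(X;S'|\G)\le\ell+\frac{N'}{8K^2}\E|X-\widehat X|^2.
\]
\end{lemma}
\begin{proof}
We have $\|q_x-q_y\|_{L^2(\pi_0)}^2=\frac14(1-e^{-|x-y|^2/(2K^2)})$. This is at most $|x-y|^2/(8K^2)$, and at least $|x-y|^2/(24K^2)$ when $|x-y|\le2K$. For densities $q,q'$ with values in $[\frac12,\frac32]$, Taylor's formula gives $\frac13\|q-q'\|_2^2\le\kl(q\|q')\le\|q-q'\|_2^2$.

Let $X'$ be a conditionally independent copy of $X$ given $\G$. One reading carries conditional information
\[
\E\kl\big(q_X\,\|\,\E[q_X|\G]\big)\ge\tfrac16\E\|q_X-q_{X'}\|_2^2\ge\frac{\mmse(X|\G)}{72K^2}.
\]
The chain rule and the monotonicity of $\mmse$ give the lower bound. For the upper bound,
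$I(X;S'|\G)\le\ell+I(X;S'|\G,\widehat X)\le\ell+N'\,\E\kl(q_X\|q_{\widehat X})$.
\end{proof}

The next lemma turns low rank at one small time scale into predictability at all larger scales.

\begin{lemma}[Local to global]\label{lem:global}
Let $S$ be a sketch of size $N$ after time $t\le1$, and let $X$ be a function of $(\beta_t,S)$ with $|X|\le K$, where $K\ge1$. Let $t/\tau$ be a positive integer and $a\ge1$. Suppose that some subspace $E$ of dimension at most $r$, determined by $(\beta_{t-\tau},S)$, satisfies $\E\dist(X,E)^2\le a\tau$, the distance being Euclidean. Let $S'$ consist of
\[
N'=\big\lceil K^2\big(N+r\log(3K/\tau)\big)/\tau\big\rceil
\]
readings of $X$ at scale $K$. Then
\[
\mmse(X|\F_{t-u},S,S')\le90\,a\,(u+\tau)\qquad\text{for all }u\in[0,t].
\]
\end{lemma}
\begin{proof}
Round $P_EX$ to a point $\widehat X$ of a $\tau$-net of the ball of radius $K$ in $E$. The net can be chosen with at most $(3K/\tau)^r$ points, and $\E|X-\widehat X|^2\le a\tau+\tau^2$. By (S1), the chain rule and Lemma \ref{lem:reading}, the pair $\Sigma=(S,S')$ satisfies
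\[
I(\Sigma;\beta_t|\F_{t-\tau})\le N+r\log(3K/\tau)+\frac{N'(a\tau+\tau^2)}{8K^2}\le\frac{N'}{72K^2}\cdot90a\tau.
\]
Let $j=\lceil u/\tau\rceil$, and let $Z_1,\dots,Z_j$ be the increments of $\beta$ over the consecutive intervals of length $\tau$ in $[t-j\tau,t]$. They are independent, so
\[
I(\Sigma;\beta_t|\F_{t-j\tau})=\sum_{i=1}^jI(\Sigma;Z_i|\F_{t-j\tau},Z_{<i})\le\sum_{i=1}^jI(\Sigma;Z_i|\F_{t-j\tau},Z_{\ne i}).
\]
By (S2), $\Sigma$ depends on these increments only through their sum. Each term on the right therefore equals $I(\Sigma;\beta_t|\F_{t-\tau})$. The left side is at least $I(X;S'|\F_{t-j\tau},S)$. The lower bound in Lemma \ref{lem:reading} now gives $\mmse(X|\F_{t-j\tau},S,S')\le90aj\tau$, which implies the claim.
\end{proof}

Until the end of Appendix \ref{sec:core}, the norm is normalized by
\begin{equation}\label{eq:normal}
b_m\le1,\qquad b_1\le L:=2\sqrt m.
\end{equation}

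\begin{lemma}[Vectors in the dual ball]\label{lem:dual}
Let $\frac12\le t-s<t\le1$, and let $S$ be a sketch of size $N$ after time $t$. Let $U\in\U$ be a function of $(\beta_t,S)$, and put $V=\E[U|\F_{t-s},S]$. There is a sequence $S'$ of at most $(2m(N+1)/s)^C$ readings of $V$ such that
\[
\mmse(V|\F_{t-s-u},S,S')\le C(1+u/s)\qquad\text{for all }u\in[0,t-s].
\]
\end{lemma}
\begin{proof}
By (S2) and the Markov property, $V$ is a function of $(\beta_{t-s},S)$. It lies in $\U$ by convexity. We check the hypothesis of Lemma \ref{lem:global} at time $t-s$.

Put $\kappa=2N+1$. Choose $\tau$ between $s/(6L^2\kappa^2)$ and $s/(3L^2\kappa^2)$ with $(t-s)/\tau$ an integer. Condition on $(\beta_{t-s-\tau},S)$, and set
\[
Z=\frac{\beta_t-\beta_{t-s-\tau}}{\sqrt{s+\tau}},\qquad
Z'=\frac{\beta_{t-s}-\beta_{t-s-\tau}}{\sqrt\tau},\qquad
\rho^2=\frac\tau{s+\tau}.
\]
By Bayes' formula, (S1) and (S2), the conditional law of $(Z,Z')$ is that of a $\rho$-correlated Gaussian pair, reweighted by a density $\varphi(Z)$ with $0<\varphi\le4^N\le e^\kappa$. Regard $U$ as a function of $Z$. Then $Z'$ has density $T_\rho\varphi$, and
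\[
V=\frac{T_\rho(\varphi U)(Z')}{T_\rho\varphi(Z')}.
\]

\emph{The linear part has low rank, up to a bounded error.} Let $Q=\int\varphi(z)U(z)z^Td\gamma(z)$, with singular values $s_1\ge s_2\ge\cdots$. The measure $\varphi\gamma$ has relative entropy at most $\kappa$, and $z\mapsto\|Az\|$ is $L\|A\|_\op$-Lipschitz. By \eqref{eq:t2} and Lemma \ref{lem:gordon}, every matrix $A$ satisfies
\[
\operatorname{tr}(A^TQ)\le\int\|Az\|\varphi\,d\gamma\le\|A\|_\HS+\Lambda\|A\|_\op,
\qquad\Lambda:=L(2\sqrt m+\sqrt{2\kappa}).
\]
Let $r=\lceil16\Lambda^4\rceil$ and $y^2=\sum_{i>r}s_i^2$. We claim that $y^2\le2$, and may assume that $Q$ has rank greater than $r$. Taking for $A$ the partial isometry on the top $r$ singular directions gives $rs_r\le\sqrt r+\Lambda$, so $s_r\le2\Lambda/\sqrt r$. Taking for $A$ the remaining part of $Q$ gives $y^2\le y+\Lambda s_r\le y+\frac12$. The claim follows.

\emph{The nonlinear part is negligible.} Let $\rho_0=\kappa^{-1/2}$, and note that $\sqrt3\rho\le\rho_0$. Hypercontractivity and \eqref{eq:density} give $\|T_{\rho_0}\varphi\|_2\le e$, and hence $\|T_{\rho_0}(\varphi U)\|_2\le eL$. So the part of $T_\rho(\varphi U)$ of degree at least two has squared norm at most $e^2L^2\kappa^2\rho^4$. Similarly,
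\[
\|T_\rho\varphi-1\|_4\le\|T_{\sqrt3\rho}\varphi-1\|_2\le e\sqrt{3\kappa}\,\rho,
\qquad\text{so}\qquad\gamma(T_\rho\varphi<\tfrac12)\le C\kappa^2\rho^4.
\]

Let $E$ be spanned by $\int\varphi U\,d\gamma$ and the top $r$ left singular vectors of $Q$. Splitting according to whether $T_\rho\varphi\ge\frac12$, we bound the conditional expectation of $\dist(V,E)^2$ by
\[
2\|P_{E^\perp}T_\rho(\varphi U)\|_2^2+L^2\gamma(T_\rho\varphi<\tfrac12)\le4\rho^2+CL^2\kappa^2\rho^4\le C\tau/s.
\]
Apply Lemma \ref{lem:global} with $a=C/s$ and $K=L$. Both $r$ and $1/\tau$ are polynomially bounded in $m$, $N+1$ and $1/s$.
\end{proof}

\subsection{Vector fields without principal components}
\label{sec:core}
\begin{proposition}\label{prop:core}
Assume \eqref{eq:normal} and put $M=2mH$. Let $w:\R^n\to\R^p$ be $C^1$, with a measurable decomposition $Dw=A_1+A_2$. Suppose that, under $\gamma$,
\[
\E|w|^2\le H,\qquad\E\|A_1\|_\HS^2\le H,\qquad\E\|A_2\|_*\le H,\qquad\E\,ww^T\preceq\lambda I.
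\]
Then $\E\|w\|\le C\sqrt H+\exp(CM\log^2M)\sqrt\lambda$.
\end{proposition}

\begin{proof}
\textbf{Step 1: truncation and smoothing.} Replace $w$ by $w/\sqrt{1+|w|^2/M^2}$. This composes $w$ with a smooth $1$-Lipschitz radial shrinking, so all hypotheses are preserved. It changes $\E\|w\|$ by at most $L\,\E|w|^2/M\le1$. Thus we may assume $|w|\le M$.

Let $\delta=1/M$, $\rho=(1+\delta)^{-1/2}$ and $\xi=\rho\beta_{1+\delta}\sim\gamma$. Set
\[
X=\E[w(\xi)|\F_1]=T_\rho w(\beta_1).
\]
The Maurey--Pisier inequality, applied conditionally on $\beta_1$, gives
\[
\E\|w(\xi)-X\|\le L\tfrac\pi2\sqrt\delta\,(\sqrt H+H)\le C\sqrt H.
\]
It remains to bound $\E\|X\|$.

\textbf{Step 2: a little information does not predict $X$.} Let $S$ be any random variable given which $\beta_1$ has density at most $e^\kappa$ with respect to $\gamma$, where $1\le\kappa\le M^C$. By (S1), every sketch of size polynomial in $M$ qualifies. Split $X$ at Hermite degree $d=\lceil16M\log M\rceil$. Since $\rho\le e^{-1/(4M)}$, the part of higher degree has $L^2$ norm at most $\rho^dM\le M^{-3}$. For the other part $X^{\le d}$ and any unit vector $\theta$, H\"older's inequality, \eqref{eq:density} and hypercontractivity give
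\[
\E[\ip\theta{X^{\le d}}|S]\le e\,\|\ip\theta{X^{\le d}}\|_{\kappa+1}\le e\,\kappa^{d/2}\sqrt\lambda.
\]
Consequently
\begin{equation}\label{eq:blind}
\E\big|\E[X|S]\big|\le\eta:=M^{-3}+\exp(CM\log^2M)\sqrt\lambda.
\end{equation}

\textbf{Step 3: a sketch that removes $A_2$.} Let $\tau=1/\lceil M^4\rceil$, $\bar A_i=\rho\,\E[A_i(\xi)|\F_{1-\tau}]$ and $\bar A=\bar A_1+\bar A_2$. Condition on $\beta_{1-\tau}$, and expand $X$ in Hermite polynomials of $Z'=(\beta_1-\beta_{1-\tau})/\sqrt\tau$. As a function of $Z'$, $X$ is the image under $T_{\sqrt{\tau/(\delta+\tau)}}$ of a function bounded by $M$. Hence its part of degree at least two has squared norm at most $(\tau/\delta)^2M^2\le\tau$. By Gaussian integration by parts its linear part is $\sqrt\tau\bar AZ'$, and by Bessel's inequality $\|\bar A\|_\HS\le M/\sqrt\delta=M^{3/2}$.

Let $E$ be spanned by $\E[X|\F_{1-\tau}]$ and the top $r=\lceil4M^3\rceil$ left singular vectors of $\bar A_2$. Then $y=\|P_{E^\perp}\bar A\|_\HS$ satisfies both $y\le\|\bar A_1\|_\HS+\|\bar A_2\|_*/\sqrt r$ and $y\le M^{3/2}$. Therefore
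\[
y^2\le\|\bar A_1\|_\HS^2+2M^{3/2}\|\bar A_2\|_*/\sqrt r,\qquad\text{so}\qquad\E y^2\le2H.
\]
Thus $\E\dist(X,E)^2\le3H\tau$. Lemma \ref{lem:global}, with $t=1$ and the empty sketch, yields a sketch $S_0$ after time $1$, of size at most $M^C$, with $\mmse(X|\F_{1-u},S_0)\le CH(u+\tau)$.

Let $J=\lceil\log_4m\rceil$. For $0\le j\le J$, define $\G_j=\sigma(\F_{1-4^{-j}},S_0)$ and $X_j=\E[X|\G_j]$. Since $4^{-J}\ge\tau$,
\begin{equation}\label{eq:Xj}
\E|X-X_j|^2\le CH4^{-j}.
\end{equation}

\textbf{Step 4: sketching the norming functional.} Choose a measurable $U=U(\beta_1)\in\U$ with $\ip UX=\|X\|$. Fix $1\le j\le J$ and let $V=\E[U|\G_j]$. We apply Lemma \ref{lem:dual} twice; a single application would lose a factor $\log m$ in Step 5.

First take $t=1$, $s=4^{-j}$ and $u=2^{-j}-4^{-j}$. We obtain readings $S_1$ of $V$ such that
\[
V':=\E[V|\F_{1-2^{-j}},S_0,S_1]\quad\text{satisfies}\quad\E|V-V'|^2\le C2^j.
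\]
Now $(S_0,S_1)$ is a sketch after time $t=1-4^{-j}$, and $V\in\U$ is a function of $(\beta_t,S_0)$. Apply the lemma to $V$, with $s=2^{-j}-4^{-j}\ge2^{-j-1}$ and $u=t-s$. We obtain readings $S_2$ of $V'$ with $\mmse(V'|S)\le C2^j$, where $S=(S_0,S_1,S_2)$. The sketch $S$ has size $N\le M^C$, and $\psi(S):=\E[V'|S]$ satisfies
\begin{equation}\label{eq:psi}
|\psi|\le L,\qquad\E|V-\psi(S)|^2\le C2^j.
\end{equation}

We next show that
\begin{equation}\label{eq:resample}
|\E\ip{\psi(S)}{X_i}|\le L\eta\qquad\text{for }i\in\{j-1,j\}.
\end{equation}
Draw $S^*$ from the conditional law of $S$ given $\G_i$, using fresh randomness. Then
\[
\E\ip{\psi(S)}{X_i}=\E\ip{\E[\psi(S)|\G_i]}{X}=\E\ip{\psi(S^*)}X.
\]
The first block of $S^*$ is $S_0$. Given $\beta$ and $S_0$, the density of the other two blocks is an average of densities of sequences of readings. So $S^*$ satisfies (S1), and $\beta_1$ has density at most $4^N$ given $S^*$. Now \eqref{eq:blind} gives \eqref{eq:resample}.

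\textbf{Step 5: summation.} The difference $X_j-X_{j-1}$ is $\G_j$-measurable. By \eqref{eq:Xj}, \eqref{eq:psi} and \eqref{eq:resample},
\[
\E\ip U{X_j-X_{j-1}}=\E\ip{V-\psi(S)}{X_j-X_{j-1}}+\E\ip{\psi(S)}{X_j-X_{j-1}}\le C\sqrt H\,2^{-j/2}+2L\eta.
\]
Also $\E\ip U{X_0}\le L\eta$ by \eqref{eq:blind}, and $\E\ip U{X-X_J}\le CL\sqrt H\,2^{-J}\le C\sqrt H$ by \eqref{eq:Xj}. Adding these bounds gives $\E\|X\|\le C\sqrt H+(2J+1)L\eta$. Since $(2J+1)L\le CM$, the proposition follows.
\end{proof}

\subsection{The main theorems and their corollaries}
\label{sec:end}
\begin{proof}[Proof of Theorem \ref{thm:transport}]
By scaling, let $\sigma=1$. For small $\varepsilon>0$, let $\mu_\varepsilon=\mu*\mathcal N(0,\varepsilon I)$. Let $\nu_\varepsilon$ be obtained by conditioning $\nu$ on the ball of radius $1/\varepsilon$ and convolving with the same Gaussian. Then $\kl(\nu_\varepsilon\|\mu_\varepsilon)\le2H$ for small $\varepsilon$, by data processing. The measure $\mu_\varepsilon$ has a smooth density $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq\varepsilon^{-1}I$.

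Brenier maps between smooth positive densities on $\R^p$ are smooth diffeomorphisms \cite{CEF}. Let $w_\varepsilon$ be the displacement from $\mu_\varepsilon$ to $\nu_\varepsilon$, and let $\lambda_i>-1$ be the eigenvalues of the symmetric matrix $Dw_\varepsilon$. We follow \cite{CE02}. The change of variables formula and the convexity of $V$ give
\begin{align*}
\log\frac{d\nu_\varepsilon}{d\mu_\varepsilon}(x+w_\varepsilon)
&=V(x+w_\varepsilon)-V(x)-\sum_i\log(1+\lambda_i)\\
&\ge\ip{\nabla V}{w_\varepsilon}+\tfrac14|w_\varepsilon|^2-\sum_i\log(1+\lambda_i).
\end{align*}
Under $\mu_\varepsilon$ we have $\E\ip{\nabla V}{w_\varepsilon}=\E\sum_i\lambda_i$. To justify this, integrate by parts against increasing cutoffs, using $w_\varepsilon,\nabla V\in L^2(\mu_\varepsilon)$ and $\dv w_\varepsilon\ge-p$. Since $\lambda-\log(1+\lambda)\ge\frac14\min(\lambda^2,|\lambda|)$, we get
\[
\E|w_\varepsilon|^2+\E\sum_i\min(\lambda_i^2,|\lambda_i|)\le8H.
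\]
Splitting the spectrum at $1$ writes $Dw_\varepsilon=A_1+A_2$ with $\E\|A_1\|_\HS^2+\E\|A_2\|_*\le8H$.

As $\varepsilon\to0$, both marginals converge in $W_2$. By stability and uniqueness of the optimal coupling \cite{Vil}, the law of $w_\varepsilon$ converges in $W_2$ to the law of $w$. By \eqref{eq:t2} and the choice of $F_1$, the second-moment matrix of $P_{F^\perp}w$ has operator norm at most $2H/D(m,H)$. For small $\varepsilon$, that of $P_{F^\perp}w_\varepsilon$ is thus at most $\lambda:=3H/D(m,H)$.

By Caffarelli's contraction theorem \cite{Caf}, the Brenier map $G$ from $\gamma$ to $\mu_\varepsilon$ is $\sqrt2$-Lipschitz. Hence $P_{F^\perp}w_\varepsilon\circ G$ satisfies the hypotheses of Proposition \ref{prop:core} with $16H$ in place of $H$. We may assume $F\ne\R^p$. Let $b=\max(b_m,L(F)/(2\sqrt m))$. The norm $\|\cdot\|/b$ on $F^\perp$ satisfies \eqref{eq:normal}. If $C_0$ is large enough, the proposition gives $\E\|P_{F^\perp}w_\varepsilon\|\le Cb\sqrt H$. Let $\varepsilon\to0$. The last assertion of the theorem follows from Lemma \ref{lem:F0}.
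\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nfl}]
Let $\mu=P_{X|k}$, and replace $B$ by a compact subset of measure at least $e^{-2H}$. For a set $A$ with $\mu(A)\ge e^{-2H}$ we have $\kl(\mu(\cdot|A)\|\mu)\le2H$. Let $w_A$ and $F_1(A)$ be the displacement and the subspace that Theorem \ref{thm:transport} associates with $\mu(\cdot|A)$ and the bound $2H$.

For a subspace $F$, let $A_F$ be the open set of those $x$ for which $x+\Delta(F,R,\epsilon)$ misses $B$. It shrinks as $F$ grows. Start with $F=F_0+F_1(B)$, and suppose that $A=A_F$ has measure greater than $e^{-H}$. Let $F'=F+F_1(A)$. For $X\sim\mu$, the point $X+w_A(X)$ has law $\mu(\cdot|A)$, and adding $z=w_B(X)-w_A(X)$ moves it into $B$. By \eqref{eq:t2} and Theorem \ref{thm:transport},
\[
\E|z|\le4\sigma\sqrt H,\qquad\E\|P_{F'^\perp}z\|\le C\sigma b_m\sqrt H.
\]
Write $z=P_{F'}z+P_{F'^\perp}z$. For large $C_1$, Markov's inequality shows that $z\in\Delta(F',R,\epsilon)$ with probability at least $2/3$. Hence $\mu(A_{F'})\le\mu(A_F)/3$.

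After at most $\lceil H\rceil$ such steps, $\mu(A_F)\le e^{-H}$. At that point $\dim F\le2m+(\lceil H\rceil+1)D(m,2H)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:task}]
The minimum of the two class measures has mass twice the Bayes error. Its normalization $\nu$ therefore has density at most $e^H$ with respect to each class. Apply Theorem \ref{thm:transport} to both classes, and let $F$ be the sum of $F_0$ and the two subspaces $F_1$. Glue the two couplings along $\nu$. By \eqref{eq:t2} and Markov's inequality, with probability at least $1-\eta$ the two inputs can be moved by allowed perturbations to the same point. Every classifier then errs on at least one of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kkl}]
Assume $\Var f>0$. Let $f=\sum_df_d$ be the Hermite expansion, and put $w=(\Var f)^{-1/2}\nabla\sum_{d\ge1}f_d/d$. This field is smooth by elliptic regularity. It satisfies $\E|w|^2+\E\|Dw\|_\HS^2=1$ and $\E\ip{\nabla f}w=\sqrt{\Var f}$. Let $F$ be spanned by $F_0$ and the top $D(m,1)$ eigenvectors of $\E\,ww^T$. Proposition \ref{prop:core} with $H=1$, applied on $F^\perp$, gives $\E\|P_{F^\perp}w\|\le Cb_m$. Since $\nabla f\in\U$,
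\[
\sqrt{\Var f}\le Cb_m+(\E|P_F\nabla f|^2)^{1/2}\le Cb_m+\sqrt{\dim F}\,\max_{|\theta|=1}\|\partial_\theta f\|_2.\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:lower}
In each construction, the classifier outputs $k$ exactly outside the stated set $B$. We use the standard fact that, for $\theta$ uniform on $S^{m-1}$ and $n$ vectors $z_i$ of length at most one,
\begin{equation}\label{eq:max}
\E\max_{i\le n}\ip\theta{z_i}\le\sqrt{2(\log n)/m}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By scaling, let $\sigma=1$.

\textbf{(A)} Let $E$ attain the maximum in \eqref{eq:bern}, let $X$ be standard Gaussian on $E$, and let $B=\{x\in E:|x|\le\sqrt m\}$. The error rate is at least $1/2$. A successful perturbation must lie in $E$. Consider the symmetric compact convex set
\[
\mathcal C=\{(z,f)\in E\times F:\ |f|\le R,\ |z-f|\le R,\ \|z-f\|\le\epsilon\},
\]
and let $g(\theta)=\max_{(z,f)\in\mathcal C}\ip\theta z$.

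The projection of $\mathcal C$ to $F$ has a $\frac12$-net, in its own gauge, with at most $5^{\dim F}$ points. Lift them to points $(z_i,f_i)\in\mathcal C$. Each point of $\mathcal C$ is then the sum of some $(z_i,f_i)$, a point of $\frac12\mathcal C$, and a point $(z',0)\in\frac52\mathcal C$. As $z'\in E$, we have $|z'|\le\|z'\|/b_m\le\frac52\epsilon/b_m$. Hence, for unit vectors $\theta\in E$,
\[
g(\theta)\le2\max_i\ip\theta{z_i}+5\epsilon/b_m.
\]
Take $\theta=X/|X|$. Since $|z_i|\le2R$, \eqref{eq:max} gives
\[
\E g(\theta)\le8R\sqrt{\dim F/m}+5\epsilon/b_m\le\sqrt H/8.
\]
So $g(\theta)<\sqrt H/4$ with probability at least $1/2$. If also $|X|\ge\sqrt m+\sqrt H/4$, then every allowed $z\in E$ has $|X+z|\ge|X|-g(\theta)>\sqrt m$, and the attack fails.

The variable $|X|$ is independent of $\theta$. Minus the logarithm of its density has second derivative at least $1$, and at most $2$ beyond the mode $\sqrt{m-1}$. The density at $\sqrt{m-1}+u$ is therefore at least $(2\pi)^{-1/2}e^{-u^2}$ for $u\ge0$. Integrating over $1\le u-\sqrt H/4\le2$ shows that the robust accuracy is at least
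\[
\tfrac12(2\pi)^{-1/2}e^{-(2+\sqrt H/4)^2}\ge\tfrac16e^{-H/4}>e^{-H}.
\]

\textbf{(B)} Here $b_m=m^{-1/2}$. Let $c=1/(300a^2)$ and $p=\lceil e^{cmH}\rceil$. For $m$ large in terms of $a$, we have $H\le\log p\le2cmH$ and $p\ge4m^2$. Let $X\sim\mathcal N(0,I_p)$, and let $\bar\Phi$ be the Gaussian tail. Define $t_0<t_1$ by $p\bar\Phi(t_0)=1/2$ and $p\bar\Phi(t_1)=8e^{-H}$.

The set $B=\{\max_ix^i\le t_0\}$ has probability at least $1/2$, and $\max_iX^i\ge t_1$ with probability at least $4e^{-H}$. Using $-(\log\bar\Phi)'(t)\le t+1$ for $t\ge0$ and $t_1\le2\sqrt{\log p}$, we get
\[
t_1-t_0\ge\frac{H-\log16}{3\sqrt{\log p}}\ge\frac H{6\sqrt{\log p}}>2\epsilon.
\]
If $\dim F\le\sqrt p$, at least half of the indices $i$ satisfy $|P_Fe_i|^2\le2/\sqrt p\le1/m$. An allowed perturbation changes such a coordinate by at most $R/\sqrt m+\epsilon=2\epsilon$. The location of the maximum is uniform and independent of its value. The robust accuracy is therefore at least $2e^{-H}$, and we may take $c_a=c/2$.
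\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gan}]
Let $d\ge8m\log m$ be an even integer, and let $n$ be large. For $\theta\in\R^n$ and $1\le j\le m$, put $Y_j(\theta)=\theta^{\otimes d^j}$, regarded as vectors in orthogonal summands of a Euclidean space $\R^p$. Define
\[
Y=\frac1{\sqrt m}\sum_{j=1}^mY_j,\qquad
\|x\|=\max\Big(\frac{|x|}{\sqrt m},\ \max_{|\theta|=1}|\ip x{Y(\theta)}|\Big).
\]
Clearly $b_1\le1$.

\emph{The Bernstein number.} Let $\dim E=m$. Call a unit vector $\theta$ \emph{$j$-heavy} if $|P_EY_j(\theta)|\ge1/m$. Consider a family of $N$ such vectors with pairwise $\ip\theta{\theta'}^{d^j}\le m^{-4}$. The Gram matrix of their images under $Y_j$ has norm at most $1+Nm^{-4}$. Thus $N/m^2\le m(1+Nm^{-4})$, which gives $N\le2m^3$. Fix a maximal such family for each $j$.

Given a unit vector $\theta$, let $j$ be the largest index for which it is heavy. By maximality, some $\theta'$ in the $j$-th family has $\ip\theta{\theta'}^{d^j}>m^{-4}$. For $i<j$ it follows that
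\[
|Y_i(\theta)-Y_i(\theta')|^2\le2(1-m^{-4/d})\le1/m.
\]
Treating the indices $i<j$, $i=j$ and $i>j$ separately, we find
\[
\Big|P_EY(\theta)-\frac1{\sqrt m}\sum_{i<j}P_EY_i(\theta')\Big|\le\frac3{\sqrt m}.
\]
If $\theta$ has no heavy index, then $|P_EY(\theta)|\le1/\sqrt m$. So all the vectors $P_EY(\theta)$ lie within $3/\sqrt m$ of a set of at most $2m^4+1$ vectors of length at most one. By \eqref{eq:max}, some unit vector $x\in E$ has $\|x\|\le C\sqrt{(\log m)/m}$. This bounds $b_m$, independently of $n$.

\emph{The data.} Let $(\zeta,\xi)$ be standard Gaussian in $\R\times\R^n$. Let $\theta$ be the nearest point to $2\xi/\sqrt n$ in the unit ball, and put
\[
X=\tfrac12\min(1,\max(0,\zeta))\,Y(\theta).
\]
On the unit ball, $|Y|\le1$ and $Y$ is $d^m$-Lipschitz. Hence $X$ is a $1$-Lipschitz function of $(\zeta,\xi)$ once $n\ge4d^{2m}$. Let $B=\{0\}$, which has probability at least $1/2$.

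For large $n$, the event $\{\zeta\ge1,\ |\theta|=1\}$ has probability at least $0.15$. Condition on it. Then $\theta$ is uniform on the sphere and $X=Y/2$, where $Y=Y(\theta)$. For an independent copy $\theta'$ we have $|\ip{Y(\theta)}{Y(\theta')}|\le|\ip\theta{\theta'}|$, so $\|\E\,YY^T\|_\op\le\|\E\,YY^T\|_\HS\le n^{-1/2}$. Consequently $\E|P_FY|^2\le D/\sqrt n$ whenever $\dim F\le D$.

A successful attack requires some $f\in F$ with $\|Y/2+f\|\le1/4$. This forces $|f|\le\sqrt m$ and $|\ip fY|\ge1/4$, and hence $|P_FY|^2\ge1/(16m)$. The conditional probability of this event is at most $16mD/\sqrt n$, which is below $1/3$ for large $n$. The robust accuracy is then at least $1/10$.
\end{proof}

\end{document}
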